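# EXACT BUT UNSTABLE: SLOT SWAPS UNDER MAX-POOLING AND ANNEALED LOG-SUM-EXP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Max-pooled and max-masked decoders were recently shown to identify their slots when reconstruction is exact. Trained models have a finite temperature and a positive error, so one would like this guarantee to degrade gracefully. We show that in general it does not, already for one-dimensional slots. We construct two log-sum-exp decoders, with fixed affine slot maps and arbitrarily large true margins, that agree exactly at every temperature through an analytic diffeomorphism. In the annealing limit, the learned slots trade latents between regions of constant volume. On any box free of occlusion, every max-mask decoder with scalar slots admits such a swap at arbitrarily small error. If the mask may read all slots, which the exact proof permits, then $k$ scalar slots approximate every continuous map on a compact $k$-dimensional box. We also locate the boundary of the failure. At the points of a dense open set, a hard-max decoder with scalar slots is locally stable among hard-max decoders if and only if every slot wins both an increasing and a decreasing feature. Under this condition, and above an explicit inverse temperature, the local error in the latents is at most linear in a small reconstruction error, for any continuous encoder.

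## 1 INTRODUCTION

An identifiability theorem describes the models that fit the data perfectly. It informs practice to the extent that models which fit almost perfectly look almost the same. Anonymous (2026), which we call the source paper, proves an identifiability theorem with unusually few requirements on the learned model. When slots are combined by a maximum or by a hard mask, continuous slot maps and a homeomorphic mixing map suffice to tie each learned slot to one true slot throughout the domain.

Since a maximum is hard to optimise, the source paper trains a log-sum-exp (LSE) relaxation and raises its inverse temperature $\tau$. Its Proposition 10 shows that a finite $\tau$ allows some mixing. It leaves open the problem of bounding that mixing in terms of $\tau$, the margins by which slots win their features, and the regularity of the decoders. Losing slots have exponentially small weights, so an exponentially small bound is the natural guess. We show that no bound in terms of $\tau$, the true margins and the smoothness of the slot maps tends to zero at all.

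**The Mechanism.** A real line has two ends, so a scalar slot can serve two purposes. Let the true decoder be the identity on $(0,1)^2$, and let the learned decoder be

$$\widehat{\mathbf f}(y_1,y_2)=\big(\max\{y_1,y_2\},\ \max\{y_1,-y_2\}\big).\tag{1}$$

The code $(z_2,z_1)$ reconstructs $\mathbf z$ when $z_1>z_2$, and the code $(z_1,-z_2)$ does so when $z_1<z_2$. This encoder swaps the slots across the diagonal. The exact theorem excludes it because it jumps there. At every finite $\tau$, however, LSE pooling smooths the jump into an analytic diffeomorphism, at no cost in reconstruction.

Conversely, suppose each of $k$ latents raises one feature and lowers another. Then there are $2k$ purposes for $2k$ ends, and we show that no end is left over for a swap.

**Contributions.** Slots are scalar unless stated otherwise, as in the synthetic and single-cell experiments of the source paper.

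*Annealing can miss the identifiable limit.* We give exact fits at every finite $\tau$ whose limit uses $2^{\lfloor k/2\rfloor}$ different permutations on regions of equal volume (Theorem 4).

*Masks are unstable.* On an occlusion-free box, every max-mask decoder has swapped fits of arbitrarily small error (Theorem 6). Masks that read all slots give universal approximation, and then even local disentanglement fails (Theorem 7).

*A matching converse.* A sign condition on first derivatives gives a local linear error bound at all large $\tau$, with a constant optimal up to a factor of two (Theorem 8). On a dense open set, this condition characterises local stability of hard-max decoders (Corollary 9).

## 2 BACKGROUND & LITERATURE REVIEW

The true and the learned model both have $k\ge2$ scalar slots and $d$ features. Hats mark the learned model. All norms are maximum norms. A *box* is a product $N=\prod_iN_i$ of nonempty bounded open intervals, and $Q(\mathbf z,r)$ is the closed cube with centre $\mathbf z$ and radius $r$.

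**Definition 1** (Decoders)**.** Let $g_{i,l}:\mathbb R\to\mathbb R$ be *slot maps*, for $i\in[k]$ and $l\in[d]$.

(i) The *LSE$_\tau$ decoder* is $f_{\tau,l}(\mathbf z)=\frac1\tau\log\frac1k\sum_ie^{\tau g_{i,l}(z_i)}$.

(ii) The *hard-max decoder* is $f_{\infty,l}(\mathbf z)=\max_ig_{i,l}(z_i)$. We treat it as the case $\tau=\infty$.

(iii) A *max-mask decoder* has scores $s_{i,l}$ and winner sets $W_l(\mathbf z)=\arg\max_is_{i,l}(z_i)$. It outputs $f_l(\mathbf z)=g_{w,l}(z_w)$ with $w=\min W_l(\mathbf z)$.

(iv) A *joint-mask decoder* outputs $f_l(\mathbf z)=g_{w,l}(z_w)$ with $w=w_l(\mathbf z)$, for arbitrary masks $w_l:\mathbb R^k\to[k]$.

Class (ii) lies in (iii), with $s_{i,l}=g_{i,l}$, and class (iii) lies in (iv). True slot maps are always $C^1$, and true scores are continuous. We will use

$$0\le f_{\infty,l}-f_{\tau,l}\le(\log k)/\tau.\tag{2}$$

**Definition 2** (Fits and leakage)**.** An *$\varepsilon$-fit* of $\mathbf f$ on a set $N$ is a decoder $\widehat{\mathbf f}$ together with a continuous $\mathbf h:N\to\mathbb R^k$ such that $\|\mathbf f-\widehat{\mathbf f}\circ\mathbf h\|\le\varepsilon$ on $N$. The map $\mathbf h$ is *disentangled* on $N$ with a permutation $\pi$ if each $h_{\pi(i)}$ is an injective function of $z_i$ alone there. Its *leakage* is

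$$\operatorname{Leak}_N(\mathbf h):=\min_\pi\max_i\ \sup\big\{|z_i-z_i'|:\ \mathbf z,\mathbf z'\in N,\ h_{\pi(i)}(\mathbf z)=h_{\pi(i)}(\mathbf z')\big\}.$$

Leakage is the uncertainty that remains about a true latent once its matched slot is known. It is unchanged by reparametrising the learned slots. On a box it vanishes exactly when $\mathbf h$ is disentangled (SR3, Appendix A).

**Definition 3** (Local stability)**.** A decoder $\mathbf f$ is *stable at $\mathbf z$* for a class of learned decoders if every box $N\ni\mathbf z$ contains a box $N'\ni\mathbf z$ with the following property. The supremum of $\operatorname{Leak}_{N'}(\mathbf h)$ over all $\varepsilon$-fits on $N$ from that class tends to $0$ as $\varepsilon\to0$.

**The exact theorem.** For scalar slots on a box, Theorem 8 of the source paper reads as follows. Let $\mathbf f$ be a max-mask decoder in which, at every point, every slot is the unique winner of some feature with nonzero derivative. Let $(\widehat{\mathbf f},\mathbf h)$ be a max-mask $0$-fit with continuous slot maps, where $\mathbf h$ is a homeomorphism onto an open set. Then $\mathbf h$ is disentangled.

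Its proof uses the learned pooling only through the fact that each feature equals the output of some slot (Definition 11 there). The theorem therefore also holds for learned joint-mask decoders. None of our proofs depends on this observation.

### 2.1 Literature Review

**Exact identifiability.** Structured decoders identify their slots under compositionality (Brady et al., 2023), additivity (Lachapelle et al., 2023), interaction asymmetry (Brady et al., 2024) and mechanistic independence (Matthes et al., 2025). These results assume exact reconstruction and differentiable learned models. The source paper notes that LSE decoders become additive after exponentiation, so that the second-order condition of Lachapelle et al. applies to them. We use the same observation in Theorem 8, with a first-order condition and inexact fits.

**Approximate identifiability.** Positive results typically restrict the geometry of the model. Examples are near-isometries (Buchholz & Schölkopf, 2024), bi-Lipschitz decoders (Nelson et al., 2026) and classes of bounded complexity (Wu, 2026). We keep the setting of the source paper, which has no such restriction. The negative result closest in spirit is that of Nielsen et al. (2025), who show that softmax predictors with close distributions can have dissimilar representations. Slot swaps also occur in the responsibility problem (Zhang et al., 2020), where they are forced by the permutation symmetry of the data. Our examples need no such symmetry.

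**Tools from geometry.** Landweber et al. (2016) show that a continuous real function on $\mathbb R^n$, $n\ge2$, cannot have small fibres through three distant points. Our count of ends develops this idea for $k$ functions and one-sided constraints. Theorem 7 uses generic orthogonal surfaces (see Felsner & Kappes, 2008). It also borrows from Kolmogorov (1957) the device of giving different cells disjoint intervals of codes.

## 3 SLOT SWAPS AND THE LIMITS OF STABILITY

### 3.1 Finite Temperature

**Theorem 4** (Exact fits swap slots at every temperature)**.** *Let $k\ge2$, $\gamma>0$, $d=k$ and $N=(0,1)^k$. There are true and learned affine slot maps, independent of $\tau$ and with slopes in $\{-1,0,1\}$, such that $\mathbf f_\infty(\mathbf z)=\mathbf z$ on $N$, true slot $i$ wins feature $i$ by at least $\gamma$, and the following hold.*

1. *For every $\tau\in(0,\infty)$ there is a real-analytic diffeomorphism $\mathbf h_\tau$ of $N$ onto an open set with $\mathbf f_\tau=\widehat{\mathbf f}_\tau\circ\mathbf h_\tau$.*
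2. *$\operatorname{Leak}_N(\mathbf h_\tau)=1$ for every $\tau$. This is the largest possible value.*
3. *The hyperplanes $z_{2j-1}=z_{2j}$ cut $N$ into $2^{\lfloor k/2\rfloor}$ open regions of equal volume. On each region, $\mathbf h_\tau$ converges to a disentangled map as $\tau\to\infty$, and its Jacobian converges to a signed permutation matrix. Different regions have different permutations.*

The proof is in Appendix B. It solves the LSE version of equation 1 in closed form.

The true hard-max decoder here meets all the assumptions of the exact theorem, and every $\mathbf h_\tau$ meets its assumption on the mixing map. Even so, an annealing path can have zero loss throughout and end with no permutation valid on more than a $2^{-\lfloor k/2\rfloor}$ fraction of the domain. By part 3, a score that matches latents separately at each point through the Jacobian, as the Mix score of the source paper does, misses this failure in the limit.

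The example does not exclude bounds that also involve the Lipschitz constant of $\mathbf h$, or the worst margin of the learned decoder.

### 3.2 Instability of Max-Mask and Hard-Max Decoders

Once a small error is allowed, swaps no longer need a special true decoder.

**Definition 5** (Occlusion-free boxes and two-sided slots)**.** A max-mask decoder is *occlusion-free* on a box $N$ if each feature $l$ has an *owner* $o(l)$ with $f_l(\mathbf z)=g_{o(l),l}(z_{o(l)})$ on $N$. Slot $i$ is *two-sided at $\mathbf z$* if there are features $l,l'$ with $W_l(\mathbf z)=W_{l'}(\mathbf z)=\{i\}$ and $g'_{i,l}(z_i)>0>g'_{i,l'}(z_i)$.

Every nonempty open set contains an occlusion-free box (Appendix F).

**Theorem 6** (Two slots can be swapped at arbitrarily small error)**.** *Let $\mathbf f$ be a max-mask decoder that is occlusion-free on a box $N$, and let $c\in N_2$. There are a max-mask decoder $\widehat{\mathbf f}$ with Lipschitz slot maps and scores, and a constant $C$, such that every $\kappa\in(0,1)$ has a $(C/\kappa)$-Lipschitz homeomorphism $\mathbf h$ of $N$ onto an open set with the following properties.*

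1. *$\mathbf h$ is disentangled with the identity on $N\cap\{z_2>c+\kappa\}$, and with the transposition $(1\,2)$ on $N\cap\{z_2<c-\kappa\}$.*
2. *$\widehat{\mathbf f}\circ\mathbf h=\mathbf f$ on these two sets, and $\|\widehat{\mathbf f}\circ\mathbf h-\mathbf f\|\le C\kappa$ on $N$.*

*Suppose also that, on $N$, the features owned by slot 1 are all nondecreasing or all nonincreasing, and each feature owned by slot 2 is monotone. Then $\widehat{\mathbf f}$ can be chosen to be a hard-max decoder.*

The proof is in Appendix C. Inside a thin slab, $z_2$ is almost constant and needs no slot of its own. The slot this frees takes over $z_1$, after which the other slot is free to pick up $z_2$. The learned decoder does not depend on $\kappa$, so no bound on its complexity alone can restore stability.

### 3.3 Joint Masks Are Universal

A swap leaves most small boxes disentangled. With a joint mask, even that is lost.

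**Theorem 7** (One scalar at a time can render everything)**.** *Let $k\ge2$, let $N\subseteq\mathbb R^k$ be a box, and let $\mathbf f:\overline N\to\mathbb R^d$ be any continuous map. Let $\boldsymbol\psi$ be any homeomorphism of $\mathbb R^k$, and let $\varepsilon>0$. There is a joint-mask $\varepsilon$-fit of $\mathbf f$ on $N$ with $k$ scalar slots such that:*

1. *the slot maps are continuous, all features share one mask, and $\mathbf h$ is a homeomorphism of $\mathbb R^k$;*
2. *$|h_m-\psi_m|\le\varepsilon$ on $N$ for $m=1,\dots,k-1$.*

*In particular, if $\psi_1(\mathbf z)=\sum_iz_i$, the leakage is at least $\rho/2$ on every cube in $N$ of radius $\rho>4\varepsilon$.*

The proof is in Appendix D. It presses the latent space onto a thin neighbourhood of a staircase surface. Each step of the staircase has its own height, so one coordinate identifies the step. The small offset from that height records the remaining latent direction.

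Thus exact fits in this class are disentangled, while fits of arbitrarily small error may carry $k-1$ prescribed nonlinear mixtures.

**Larger slots.** The failure extends to $k$ slots of a common dimension $n$ with $2\le n\le k$, on an occlusion-free box. Apply Theorem 7 to the features of each true slot $i$ separately, obtaining scalars $y_{i,1},\dots,y_{i,n}$. Let learned slot $m$ be $(y_{m+j,j})_{j\in[n]}$, with the first index taken modulo $k$. For each feature, let the mask choose the learned slot holding the active scalar of its owner. The scalars of one true slot lie in distinct learned slots, so this is a joint-mask $\varepsilon$-fit, and its mixing map is a homeomorphism. Every learned slot holds one number from each of $n$ different true slots.

### 3.4 Two-Sided Slots Are Stable

**Assumption B** (Uniformly two-sided slots)**.** There are constants $0<\lambda\le L$ and $\gamma>0$ with the following property. For each $i\in[k]$ and $s\in\{\pm1\}$, some feature $l=l(i,s)$ satisfies, at every $\mathbf z\in Q(\mathbf z^0,r)$,

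$$s\,g'_{i,l}(z_i)\ge\lambda,\qquad |g'_{j,l}(z_j)|\le L\ \ \forall j,\qquad g_{i,l}(z_i)\ge g_{j,l}(z_j)+\gamma\ \ \forall j\ne i.$$

**Notes on the assumption.** By continuity, B holds for small $r$ whenever all slots of $\mathbf f_\infty$ are two-sided at $\mathbf z^0$. It constrains $2k$ features, and the others may be occluded in any way. A visible moving bump is two-sided, because its leading edge brightens while its trailing edge dims. A latent that only raises the genes it wins is not two-sided.

**Theorem 8** (Two-sided slots leak at most linearly in the error)**.** *Assume B, and let*

$$\max\Big\{\frac{32}{\lambda r},\frac5\gamma\Big\}\log\frac{2kL}{\lambda}\le\tau\le\infty,\qquad 0\le\varepsilon\le\frac{\lambda r}{32}.$$

*Let $(\widehat{\mathbf f}_\tau,\mathbf h)$ be an $\varepsilon$-fit of $\mathbf f_\tau$ on $Q(\mathbf z^0,r)$ by an LSE$_\tau$ decoder with $k$ scalar slots and arbitrary slot maps. Then*

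$$\operatorname{Leak}_{Q(\mathbf z^0,r/4)}(\mathbf h)\le4\varepsilon/\lambda.$$

*The constant $4$ cannot be replaced by any number below $2$.*

The proof is in Appendix E. At the $2k$ vertices of a cross-polytope, the outward directions must be served by $2k$ different ends of learned slots. This uses every end and fixes the permutation. A four-point identity for additive maps then removes the error due to the temperature.

The map $\mathbf h$ need not be injective or Lipschitz, and the learned slot maps need not be continuous. The bound has no residual term in $\tau$. So at $\varepsilon=0$ it gives exact local disentanglement at a finite temperature.

**Corollary 9** (Characterisation of local stability)**.** *Let $\mathbf f$ be a hard-max decoder with $k\ge2$ scalar slots and $C^1$ slot maps. At every point $\mathbf z$ of a dense open subset of $\mathbb R^k$:*

1. *$\mathbf f$ is stable for hard-max decoders if and only if every slot is two-sided at $\mathbf z$.*
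2. *$\mathbf f$ is not stable for max-mask decoders.*

The proof is in Appendix F. The exact theory gives hard-max and max-mask decoders the same guarantee, and stability separates them. Under a maximum, a losing slot must stay below the observed value. Under a separate mask, its output is unconstrained.

## 4 CONCLUSION

The exact identifiability of max-pooled decoders has no robust extension under its own assumptions. It can fail along a zero-loss annealing path, with affine slot maps and arbitrarily large true margins. For scalar slots, what decides local hard-max stability on a dense open set is the signs of the first derivatives. A separate mask forfeits stability whatever those signs are.

Our characterisation is local, and occlusion elsewhere in a large support may obstruct a swap that exists on a small box. The results concern the set of good fits and do not say which fit gradient descent finds. We do not settle stability without encoder regularity for hard-max or max-mask decoders whose slots all have dimension at least two.

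# APPENDICES

## A Standard Results

**SR1 (invariance of domain).** A continuous injection of an open subset of $\mathbb R^k$ into $\mathbb R^k$ is a homeomorphism onto an open set.

**SR2 (Poincaré–Miranda; Kulpa, 1997).** Let $\mathbf u:[-a,a]^k\to\mathbb R^k$ be continuous. Suppose $s\,u_i\ge0$ on the face $z_i=sa$, for all $i$ and $s=\pm1$. Then $\mathbf u$ has a zero.

**SR3 (zero leakage).** A continuous $\mathbf h$ on a box $N$ has zero leakage if and only if it is disentangled.

*Proof.* Suppose the leakage is zero with permutation $\pi$. For fixed $i$, the intervals $h_{\pi(i)}(N\cap\{z_i=c\})$, $c\in N_i$, are pairwise disjoint. So all but countably many are single points, and by continuity all are. Hence $h_{\pi(i)}$ is an injective function of $z_i$. The converse is immediate. □

## B Proof of Theorem 4

*Step 1, the slot maps.* Put $g_{i,i}(z_i)=z_i$, and $g_{j,i}=-\gamma$ for $j\ne i$. For each pair $(a,b)=(2j-1,2j)$ with $2j\le k$, put

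$$\widehat g_{a,a}(y_a)=\widehat g_{a,b}(y_a)=y_a,\qquad \widehat g_{b,a}(y_b)=y_b,\qquad \widehat g_{b,b}(y_b)=-y_b.$$

If $k$ is odd, put $\widehat g_{k,k}(y_k)=y_k$ and $h_{\tau,k}=z_k$. All remaining learned slot maps equal $-\gamma$.

*Step 2, the exact fit, proves (1).* Put $X_i:=e^{\tau z_i}+e^{-\tau\gamma}>1$. On features $a$ and $b$, the equation $\mathbf f_\tau(\mathbf z)=\widehat{\mathbf f}_\tau(\mathbf y)$ is equivalent to

$$X_a=e^{\tau y_a}+e^{\tau y_b},\qquad X_b=e^{\tau y_a}+e^{-\tau y_b}.\tag{3}$$

Subtracting gives $X_a-X_b=2\sinh(\tau y_b)$. Adding then gives $2e^{\tau y_a}=X_a+X_b-\sqrt{(X_a-X_b)^2+4}$. So the unique solution is

$$y_b=\frac1\tau\operatorname{arsinh}\frac{e^{\tau z_a}-e^{\tau z_b}}2,\qquad y_a=\frac1\tau\log\frac{2(X_aX_b-1)}{X_a+X_b+\sqrt{(X_a-X_b)^2+4}}.\tag{4}$$

Since $X_aX_b>1$, this defines an analytic map $\mathbf h_\tau$ on $N$. Equation 3 recovers $\mathbf z$ analytically from $\mathbf y$. So $\mathbf h_\tau$ is an analytic diffeomorphism onto its image, which is open by SR1.

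*Step 3, leakage, proves (2).* Any permutation matches learned slot 2 to some true slot $i$. If $i\in\{1,2\}$, note that $y_2=0$ on all of $\{z_1=z_2\}$, where $z_i$ ranges over $(0,1)$. If $i>2$, then $y_2$ does not depend on $z_i$. In both cases the supremum in Definition 2 is $1$.

*Step 4, the limit, proves (3).* Fix $\mathbf z$ off the hyperplanes. In equation 4, $\frac1\tau\log(X_aX_b-1)\to z_a+z_b$, and the denominator lies between $e^{\tau\max\{z_a,z_b\}}$ and six times that value. Hence $y_a\to\min\{z_a,z_b\}$. Together with the formula for $y_b$, this gives

$$(y_a,y_b)\to(z_b,z_a)\ \text{ if }z_a>z_b,\qquad (y_a,y_b)\to(z_a,-z_b)\ \text{ if }z_a<z_b.$$

So the limit transposes exactly the pairs with $z_a>z_b$.

At the limiting code, every learned feature has a unique winner. These winners are distinct and have slopes $\pm1$. The softmax weights therefore tend to $0$ or $1$, and $\partial\widehat{\mathbf f}_\tau(\mathbf h_\tau(\mathbf z))$ tends to a signed permutation matrix. Since $\partial\mathbf f_\tau(\mathbf z)\to I$, the chain rule gives the claim for $\partial\mathbf h_\tau(\mathbf z)$. □

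## C Proof of Theorem 6

*Step 1, coordinates.* Replace $z_1$ by an affine coordinate $t$ ranging over $(1,2)$. Replace $z_2$ by $u:=(z_2-c)/|N_2|\in(-1,1)$, and rescale $\kappa$ by the same factor. This changes only $C$. Write $\varphi_l$ for $g_{o(l),l}$ in these coordinates, extended by constants outside its interval. Each $\varphi_l$ is bounded and Lipschitz.

*Step 2, the mixing map.* Put $\theta(u):=\max\{0,1-|u|/\kappa\}$. Let $h_j=z_j$ for $j\ge3$, and let

$$(y_1,y_2)=(h_1,h_2):=\begin{cases}\big(t,\ u-t\theta(u)\big),&u\ge0,\\ \big(u+t\theta(u),\ -t\big),&u\le0.\end{cases}$$

The two formulas agree at $u=0$, and $\mathbf h$ is $(C/\kappa)$-Lipschitz. The pair equals $(t,u)$ for $u\ge\kappa$ and $(u,-t)$ for $u\le-\kappa$, which proves (1).

For $u\ge0$ we have $-t\le y_2\le u$. For $u\le0$ we have $u\le y_1\le t$. Therefore

$$t=\max\{y_1,-y_2\}.\tag{5}$$

For fixed $t$, the sum $y_1+y_2$ is strictly increasing in $u$. So $\mathbf h$ is injective, and SR1 applies.

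*Step 3, recovering $u$.* On $\mathbf h(N)$ we claim

$$\tilde u:=\max\{\min\{y_1,0\},\,y_2\}=\min\{y_1,\,\max\{y_2,0\}\}.\tag{6}$$

If $u\ge0$, then $y_1>1>y_2$, and both sides equal $\max\{y_2,0\}\in[0,u]$. If $u\le0$, then $y_2<-1<y_1$, and both sides equal $\min\{y_1,0\}\in[u,0]$. Moreover $\tilde u=u$ when $|u|\ge\kappa$. Hence $|\tilde u-u|\le\kappa$ everywhere.

*Step 4, the decoder, proves (2).* If $o(l)=1$, put $\alpha(y_1)=y_1$ and $\beta(y_2)=-y_2$. If $o(l)=2$, put $\alpha(y_1)=\min\{y_1,0\}$ and $\beta(y_2)=y_2$. In both cases give learned slots 1 and 2 the scores $\alpha,\beta$ and the slot maps $\varphi_l\circ\alpha,\varphi_l\circ\beta$. If $o(l)=j\ge3$, give slot $j$ the score $0$ and the slot map $\varphi_l$. Set all other scores to $-2$, and all other slot maps to a constant below every value of every $\varphi_l$.

On $\mathbf h(N)$ we have $\max\{\alpha,\beta\}>-1$. So a feature with $o(l)\le2$ takes the value $\varphi_l(\max\{\alpha,\beta\})$. By equations 5 and 6, this is $\varphi_l(t)$ if $o(l)=1$ and $\varphi_l(\tilde u)$ if $o(l)=2$. The other features are exact, and Step 3 gives (2).

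*Step 5, the hard-max case.* Orient $t$ so that the features owned by slot 1 are nondecreasing in $t$. A nondecreasing $\varphi_l$ commutes with the maximum, so hard-max pooling of the same slot maps gives the same output.

If $o(l)=2$ and $\varphi_l$ is nonincreasing, use $\alpha(y_1)=y_1$ and $\beta(y_2)=\max\{y_2,0\}$ instead. By equation 6,

$$\max\{\varphi_l(\alpha),\varphi_l(\beta)\}=\varphi_l(\min\{\alpha,\beta\})=\varphi_l(\tilde u).$$

Features with $o(l)\ge3$ remain exact, since all competing slot maps are smaller constants. □

## D Proof of Theorem 7

*Step 1, coordinates.* Let $H:=\{\mathbf y\in\mathbb R^k:\sum_my_m=0\}$ and $\mathbf 1:=(1,\dots,1)$. Put

$$\mathbf u:=\Big(\psi_1,\dots,\psi_{k-1},-\sum_{m<k}\psi_m\Big),\qquad t:=\psi_k.$$

Then $\mathbf z\mapsto(\mathbf u,t)$ is a homeomorphism of $\mathbb R^k$ onto $H\times\mathbb R$. Extend $\mathbf f$ continuously to $\mathbb R^k$ by clipping each coordinate to $\overline N$, and write $\mathbf f(\mathbf z)=F(\mathbf u,t)$. Choose $R$ with $\|\mathbf u\|,|t|\le R$ on $N$. By uniform continuity on compact sets, there is $\delta\in(0,\varepsilon/2)$ such that

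$$\|F(\mathbf u,t)-F(\mathbf p,t)\|\le\varepsilon\quad\text{whenever }\mathbf u,\mathbf p\in H,\ \ \|\mathbf u\|,|t|\le R,\ \ \|\mathbf p-\mathbf u\|\le k\delta.\tag{7}$$

*Step 2, disjoint codes.* Choose a finite $P\subseteq H$ that comes within $\delta$ of every $\mathbf u\in H$ with $\|\mathbf u\|\le R$, and whose points differ pairwise in every coordinate. A generic perturbation of a finer net does this, because no coordinate is constant on $H$.

Choose $\kappa>0$ so small that $\kappa R\le\varepsilon/2$ and, for each $m$, the intervals $[p_m-\kappa R,\,p_m+\kappa R]$, $\mathbf p\in P$, are pairwise disjoint. Define $\widehat{\mathbf g}_m:\mathbb R\to\mathbb R^d$ on these intervals by

$$\widehat{\mathbf g}_m(p_m+\kappa t):=F(\mathbf p,t)\qquad(\mathbf p\in P,\ |t|\le R).$$

Extend it linearly across the gaps and by constants at the two ends.

*Step 3, the staircase.* Put

$$S(\mathbf y):=\max_{\mathbf p\in P}\min_m(y_m-p_m),\qquad \mathbf h(\mathbf z):=\mathbf u+\big(\kappa t-S(\mathbf u)\big)\mathbf 1.$$

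The function $S$ is continuous and satisfies $S(\mathbf y+a\mathbf 1)=S(\mathbf y)+a$. So $\mathbf y=\mathbf h(\mathbf z)$ holds exactly when $\mathbf u$ is the orthogonal projection of $\mathbf y$ onto $H$ and $t=S(\mathbf y)/\kappa$. Hence $\mathbf h$ is a homeomorphism of $\mathbb R^k$.

*Step 4, the mask.* For each $\mathbf y$, choose $\mathbf p$ attaining the maximum in $S(\mathbf y)$. Let the mask $w(\mathbf y)$ be an index attaining the minimum for this $\mathbf p$. At $\mathbf y=\mathbf h(\mathbf z)$ we get $y_w=p_w+\kappa t$, so the decoder outputs $F(\mathbf p,t)$.

*Step 5, the error.* Let $\mathbf z\in N$. Since $\mathbf y-\mathbf u$ is a multiple of $\mathbf 1$, the same $\mathbf p$ attains $S(\mathbf u)$. Some point of $P$ is within $\delta$ of $\mathbf u$, so

$$\min_m(u_m-p_m)=S(\mathbf u)\ge-\delta.$$

The numbers $u_m-p_m$ sum to zero. Therefore $S(\mathbf u)\le0$ and $\|\mathbf u-\mathbf p\|\le(k-1)\delta$. Equation 7 now shows that we have an $\varepsilon$-fit. For $m<k$ we also get $|h_m-\psi_m|=|\kappa t-S(\mathbf u)|\le\varepsilon$.

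*Step 6, leakage.* Let $\psi_1=\sum_iz_i$ and $Q(\mathbf z,\rho)\subseteq N$ with $\rho>4\varepsilon$. Suppose learned slot 1 is matched to true slot $i$, and pick $j\ne i$. Along the segment $\mathbf z+\frac\rho2\mathbf e_i-a\mathbf e_j$, $0\le a\le\rho$, the value of $\psi_1$ falls from $\psi_1(\mathbf z)+\rho/2$ to $\psi_1(\mathbf z)-\rho/2$. So $h_1$ takes the value $h_1(\mathbf z)$ somewhere on the segment. The $i$-th coordinate of that point differs from $z_i$ by $\rho/2$. □

## E Proof of Theorem 8

Take $\mathbf z^0=0$ and write $Q_a:=Q(0,a)$. Put

$$\eta:=\varepsilon+(\log k)/\tau,\qquad\delta:=2\eta/\lambda.$$

The hypotheses give $\delta<r/8$. Applying equation 2 to both decoders gives $\|\mathbf f_\infty-\widehat{\mathbf f}_\infty\circ\mathbf h\|\le\eta$ on $Q_r$.

A *direction* is one of the $2k$ vectors $\mathbf v=\pm\mathbf e_i$. An *end* is one of the $2k$ pairs $(m,t)\in[k]\times\{\pm1\}$. Put

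$$H(\mathbf z,\mathbf v):=\{\mathbf z'\in Q_r:\ \mathbf v\cdot(\mathbf z-\mathbf z')>\delta\}.$$

The end $(m,t)$ *serves $\mathbf v$ at $\mathbf z$* if $t\,(h_m(\mathbf z)-h_m(\mathbf z'))>0$ for all $\mathbf z'\in H(\mathbf z,\mathbf v)$. The following is immediate from this definition.

**(X)** If $\mathbf z'\in H(\mathbf z,\mathbf v)$ and $\mathbf z\in H(\mathbf z',\mathbf v')$, then no end serves both $\mathbf v$ at $\mathbf z$ and $\mathbf v'$ at $\mathbf z'$.

*Step 1, every direction is served at every point.* Let $\mathbf z\in Q_r$, $\mathbf v=s\mathbf e_i$ and $l=l(i,s)$. Let $m$ maximise $\widehat g_{m,l}(h_m(\mathbf z))$. For $\mathbf z'\in H(\mathbf z,\mathbf v)$, Assumption B gives

$$\widehat g_{m,l}(h_m(\mathbf z'))\le g_{i,l}(z_i')+\eta<g_{i,l}(z_i)-\eta\le\widehat g_{m,l}(h_m(\mathbf z)).$$

So the continuous function $h_m(\mathbf z)-h_m(\cdot)$ has no zero on the convex set $H(\mathbf z,\mathbf v)$. It has a constant sign $t$ there, and $(m,t)$ serves $\mathbf v$ at $\mathbf z$.

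*Step 2, counting ends.* Fix $\mathbf p\in Q_{r/2}$ and a direction $\mathbf v$. For every direction $\mathbf v'$, put

$$\mathbf p_{\mathbf v'}:=\mathbf p+\tfrac r4(\mathbf v'-\mathbf v)\in Q_r.$$

Then $\mathbf p_{\mathbf v}=\mathbf p$, and $\mathbf v'\cdot(\mathbf p_{\mathbf v'}-\mathbf p_{\mathbf v''})\ge r/4$ whenever $\mathbf v'\ne\mathbf v''$. These inner products stay above $r/8>\delta$ if $\mathbf p_{\mathbf v}$ alone is replaced by any $\mathbf p'$ with $\|\mathbf p'-\mathbf p\|<r/8$.

For each $\mathbf v'\ne\mathbf v$, fix an end serving $\mathbf v'$ at $\mathbf p_{\mathbf v'}$. By (X), these $2k-1$ ends are distinct, and none of them serves $\mathbf v$ at any such $\mathbf p'$. Only one end remains. So the end serving $\mathbf v$ is unique and locally constant on $Q_{r/2}$. By connectedness it is a constant, which we call $A(\mathbf v)$.

Applying (X) to the $2k$ points $\frac r4\mathbf v$ shows that $A$ is injective. Hence $A$ is a bijection from directions to ends.

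*Step 3, the permutation.* Let $A(\mathbf v)=(m,+1)$ and $A(\mathbf v')=(m,-1)$. If $\mathbf v'\ne-\mathbf v$, the two directions are orthogonal, and $-\frac r4(\mathbf v+\mathbf v')$ lies in both $H(0,\mathbf v)$ and $H(0,\mathbf v')$. There $h_m$ would be both below and above $h_m(0)$. So $\mathbf v'=-\mathbf v$.

After permuting and reflecting the learned slots, we may therefore assume $A(s\mathbf e_i)=(i,s)$. For $\mathbf z,\mathbf z'\in Q_{r/2}$ this gives

$$s(z_i-z_i')>\delta\ \Longrightarrow\ s\big(h_i(\mathbf z)-h_i(\mathbf z')\big)>0.\tag{8}$$

In particular, $h_i(\mathbf z)=h_i(\mathbf z')$ implies $|z_i-z_i'|\le\delta$.

If $\tau=\infty$ or $\tau\varepsilon\ge\log k$, then $\delta\le4\varepsilon/\lambda$ and the bound is proved. From now on, $\tau<\infty$ and $\tau\varepsilon<\log k$. Then

$$e^{\tau\lambda\delta}\le k^4.\tag{9}$$

*Step 4, a product of codes.* Put $P:=\prod_ih_i(Q_{r/4})$ and $X:=\{\mathbf z\in Q_{r/2}:\mathbf h(\mathbf z)\in P\}$, so that $X\supseteq Q_{r/4}$. For $\mathbf y\in P$, equation 8 gives $s(h_i-y_i)>0$ on the face $z_i=sr/2$ of $Q_{r/2}$. By SR2, $\mathbf h(X)=P$. It suffices to bound

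$$D:=\max_i\sup\{|z_i-z_i'|:\ \mathbf z,\mathbf z'\in X,\ h_i(\mathbf z)=h_i(\mathbf z')\},$$

and we already know that $D\le\delta$.

*Step 5, four points.* Let $\mathbf z,\mathbf z'\in X$ with $h_i(\mathbf z)=h_i(\mathbf z')$. Choose a sign $s$, and exchange the two points if necessary, so that $sz_i\ge0$ and $sz_i\ge sz_i'$. Put $l:=l(i,s)$ and $b:=h_i(-\frac r4s\mathbf e_i)$.

By Step 4 there are $\mathbf q,\mathbf q'\in X$ whose codes are $\mathbf h(\mathbf z)$ and $\mathbf h(\mathbf z')$, respectively, with entry $i$ replaced by $b$. The definition of $D$ gives

$$|q_i-q_i'|\le D,\qquad |q_j-z_j|\le D,\qquad|q_j'-z_j'|\le D\qquad(j\ne i).$$

Equation 8 gives $sq_i,\,sq_i'\le-r/4+\delta<-r/8$.

Put $G_j:=e^{\tau g_{j,l}}$, $F(\mathbf z):=\sum_jG_j(z_j)$ and $\widehat F(\mathbf y):=\sum_me^{\tau\widehat g_{m,l}(y_m)}$. Since $\widehat F$ is additive,

$$\widehat F(\mathbf h(\mathbf z))+\widehat F(\mathbf h(\mathbf q'))=\widehat F(\mathbf h(\mathbf z'))+\widehat F(\mathbf h(\mathbf q)).$$

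The fit gives $e^{-\tau\varepsilon}F\le\widehat F\circ\mathbf h\le e^{\tau\varepsilon}F$. With $T:=F(\mathbf z)+F(\mathbf q')$ and $T':=F(\mathbf z')+F(\mathbf q)$, we conclude that

$$T-T'\le(e^{2\tau\varepsilon}-1)\,T'.\tag{10}$$

*Step 6, estimating both sides.* Put

$$E:=G_i(z_i),\qquad x:=\tau\lambda|z_i-z_i'|,\qquad \nu:=e^{-\tau\lambda r/8}+2ke^{-\tau\gamma}.$$

Assumption B gives four estimates:

- $G_i(z_i')\le Ee^{-x}$;
- $G_i\le Ee^{-\tau\lambda r/8}$ between $q_i$ and $q_i'$;
- $G_j\le Ee^{-\tau\gamma}$ on $[-r,r]$, for $j\ne i$;
- $|G_j'|\le\tau LG_j$ on $[-r,r]$, for all $j$.

Now write

$$T-T'=\big[G_i(z_i)-G_i(z_i')\big]+\big[G_i(q_i')-G_i(q_i)\big]+\sum_{j\ne i}\Big(\big[G_j(z_j)-G_j(q_j)\big]+\big[G_j(q_j')-G_j(z_j')\big]\Big).$$

Apply the mean value theorem to every bracket except the first, and bound the terms of $T'$ directly. This gives

$$T-T'\ge E\,(1-e^{-x}-\tau LD\nu),\qquad T'\le E\,(e^{-x}+\nu).\tag{11}$$

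*Step 7, contraction.* The lower bound on $\tau$ gives

$$\nu\le\Big(\frac\lambda{2kL}\Big)^4+2k\Big(\frac\lambda{2kL}\Big)^5\le\frac{\lambda}{8Lk^4}.$$

Since $x\le\tau\lambda\delta$, equation 9 gives $\nu e^x\le\lambda/(8L)\le1/8$. Insert equation 11 into equation 10 and multiply by $e^x/E$. We obtain

$$e^x-1\le\tfrac98(e^{2\tau\varepsilon}-1)+\tfrac18\tau\lambda D\le\exp\big(\tfrac94\tau\varepsilon+\tfrac18\tau\lambda D\big)-1.$$

The last step uses $\frac98(e^a-1)\le e^{9a/8}-1$ and $e^a+a'\le e^{a+a'}$ for $a,a'\ge0$. Hence

$$\lambda|z_i-z_i'|\le\tfrac94\varepsilon+\tfrac18\lambda D.$$

Taking the supremum over $i$, $\mathbf z$ and $\mathbf z'$ gives $\lambda D\le\frac{18}7\varepsilon\le4\varepsilon$.

*Step 8, sharpness.* Take $2k$ features with $g_{i,l(i,s)}(z_i)=s\lambda z_i$, and set all other slot maps to $-\lambda r-\gamma$. Let $\widehat{\mathbf f}_\tau=\mathbf f_\tau$, and put

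$$h_1=z_1+(\varepsilon/\lambda)\sin(2\pi z_2/r),\qquad h_j=z_j\quad(j\ge2).$$

This is an $\varepsilon$-fit, since $\mathbf f_\tau$ is $\lambda$-Lipschitz in $z_1$. The points with $(z_1,z_2)=\pm(-\varepsilon/\lambda,\,r/4)$ both have $h_1=0$. So the identity permutation has leakage at least $2\varepsilon/\lambda$ on $Q_{r/4}$. Any other permutation matches some $z_i$ to a slot that does not depend on it, and has leakage $r/2\ge2\varepsilon/\lambda$. □

## F Proof of Corollary 9

*Step 1, a dense family of boxes.* In a nonempty open set, choose a point minimising $\sum_l|W_l|$. The scores are continuous, so the winner sets at nearby points are subsets of those at the chosen point. By minimality they are constant on a box, which is then occlusion-free with $o(l)=\min W_l$. This argument applies to every max-mask decoder with continuous scores.

A continuous function on an interval either vanishes identically or has a constant nonzero sign on some subinterval. After shrinking the box finitely many times, every $g'_{i,l}$ is therefore positive throughout, negative throughout, or zero throughout. The union of all boxes with both properties is dense and open. Let $\mathbf z$ lie in such a box $N$.

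*Step 2, stability.* Suppose every slot is two-sided at $\mathbf z$. Then every box around $\mathbf z$ contains a cube centred at $\mathbf z$ on which Assumption B holds. Theorem 8 with $\tau=\infty$ gives stability for hard-max decoders.

*Step 3, swaps leak, proves (2).* Apply Theorem 6 on $N$ with $c=z_2$. Let $N'\subseteq N$ be any box containing $\mathbf z$. For small $\kappa$, it meets both sides of the slab.

If $\pi(1)=1$, then $h_{\pi(1)}$ does not depend on the first latent on the lower side. If $\pi(1)\ne1$, then $h_{\pi(1)}$ does not depend on the first latent on the upper side. So $\operatorname{Leak}_{N'}(\mathbf h)\ge|N_1'|$, while the error $C\kappa$ tends to zero.

*Step 4, one-sided slots, completes (1).* Suppose some slot is not two-sided at $\mathbf z$, and relabel it as slot 1. A feature with two winners on $N$ equals both a function of one latent and a function of another, so it is constant. The derivatives of the remaining features owned by slot 1 have fixed signs on $N$, and no two of these signs are opposite. So the features owned by slot 1 are all nondecreasing or all nonincreasing.

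Each feature owned by slot 2 is monotone by Step 1. By the last part of Theorem 6, the fits in Step 3 can be taken to be hard-max decoders. □
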